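# Short Proofs of Dominance Guarantees for Vertex Cover Heuristics

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A heuristic for a hard optimization problem is usually judged by how far its value can be from the optimum. Dominance analysis judges it by rank instead: among all candidate solutions, how many can be better than the one it returns?

Berend and Skiena [2] answer this question for several subset problems, under the convention that infeasible subsets rank last. Their Theorem 3 concerns the maximal matching heuristic for vertex cover. It states that, on graphs with $n$ vertices, the worst-case number of covers smaller than the heuristic's output is $(1.839+o(1))^n$. This is the result singled out in the abstracts of both later versions of their paper [3, 4], and we take it as the main theorem.

The constant $1.839\ldots$ is the tribonacci constant, the positive root $\tau$ of $x^3=x^2+x+1$. In this paper we show that the three terms of this equation correspond to three ways in which a cover can meet one edge and one isolated vertex. That observation yields both halves of the theorem by induction. Table 1 lists the results.

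| Problem | Heuristic | Worst-case number $b(n)$ of better solutions | Statement in [2] |
|---|---|---|---|
| Vertex Cover | maximal matching | $\tau^n/(2n)\le b(n)\le\tau^n$ for $n\ge2$ | Theorem 3 |
| Vertex Cover | vertex insertion | $2^{n-1}-n$ | Theorem 4 |
| Clique/Ind. Set | incremental insertion | $2^{n-1}-n$ | Theorem 7 |

Table 1: Bounds for unweighted graphs on $n$ vertices. In each row the dominance guarantee, counting infeasible subsets, is $f(n)=2^n-b(n)$.

Specifically:

- We prove the matching theorem from a single three-term recurrence, with no binomial sums, Stirling estimates or numerical optimization. The proof gives the base of the exponential exactly, and replaces the $o(1)$ by explicit bounds for every $n\ge2$.

- We replace the other long argument of [2], the analysis of vertex insertion, by a direct count. The same count covers clique and independent set.

Section 1.1 reviews earlier work and Section 2 fixes the terminology. Section 3 proves the main theorem, and Section 4 treats the insertion heuristics. The proofs rely on no outside results.

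### 1.1 Previous Work

Dominance analysis grew out of work on the traveling salesman problem, notably that of Glover and Punnen [6]. Gutin, Vainshtein and Yeo [7] use it to classify optimization problems. We follow the model of [2], which was developed further by Berend, Skiena and Twitto [3, 4].

The proof of the matching theorem in [2] begins by discarding all edges outside the matching, and we keep this step. It then writes the number of better covers as a double binomial sum and locates the largest term in two separate cases. The harder case uses Stirling's formula and a maximization in two variables, which leads to a quartic that is solved numerically. Our recurrence replaces everything after the first step. We have seen only the abstracts of [3, 4], so our comparisons of proofs refer to [2].

Two familiar ideas enter our argument. Splitting into cases that remove one, two or three elements is standard in the analysis of branching algorithms, where it gives the bound $O(\tau^n)$; see Fomin and Kratsch [5]. Also, after a change of coordinates our recurrence is that of the Delannoy numbers, with different boundary values. Alladi and Hoggatt [1] obtained the tribonacci numbers as diagonal sums of the Delannoy array, and our lower bound sums along the same diagonals. Our contribution is to observe that the better covers obey this recurrence, and to derive the theorem from it.

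## 2 Definitions

Graphs are simple and unweighted, with vertex set $V$ of size $n\ge1$. A *cover* is a set of vertices meeting every edge. The solution space consists of all $2^n$ subsets of $V$. A feasible solution *dominates* every infeasible subset, and every feasible subset whose objective value is no better than its own, itself included.

The *blackball number* $b(n)$ of a heuristic is the largest number of feasible solutions strictly better than its output. The maximum is taken over all $n$-vertex graphs and all choices left open to the heuristic. The *dominance guarantee* $f(n)$ is the smallest number of subsets dominated by its output. Each subset is either strictly better or dominated, so

$$f(n)=2^n-b(n),$$

and it suffices to determine $b(n)$.

The *maximal matching heuristic* chooses an inclusion-maximal matching and returns all endpoints of its edges. For independent set or clique, *incremental insertion* scans the vertices in some order and adds each one that keeps the current set feasible. Its counterpart for vertex cover, called *vertex insertion* in [2], returns the complement of the independent set so obtained.

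Throughout, $\tau$ is the unique positive solution of $\tau^{-1}+\tau^{-2}+\tau^{-3}=1$. Numerically $\tau=1.83928\ldots$, and in particular $3<\tau^2<4$.

## 3 Guarantees for the Maximal Matching Heuristic

**Theorem 1** *For the maximal matching heuristic for vertex cover and every $n\ge2$,*

$$\frac{\tau^n}{2n}\le b(n)\le\tau^n .$$

*Hence $b(n)=(\tau+o(1))^n$ and $f(n)=2^n-(\tau+o(1))^n$. The same holds if the heuristic is required to choose a maximum matching.*

**Proof:** For $0\le 2l\le n$, let $H(n,l)$ be the graph consisting of $l$ disjoint edges and $n-2l$ isolated vertices. Let $B(n,l)$ be the number of its covers with fewer than $2l$ vertices.

Suppose the heuristic chooses $l$ edges in some graph. Every cover of that graph covers these edges, so at most $B(n,l)$ covers are smaller than the output. On $H(n,l)$ itself the heuristic must choose all $l$ edges, in either version. Therefore

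$$b(n)=\max_l B(n,l).$$

*The recurrence.* An edge can be covered in three ways, and the only cover of $H(2l,l)$ that is too large is the whole vertex set. Thus the boundary values are

$$B(n,0)=0,\qquad B(2l,l)=3^l-1. \tag{1}$$

In all other cases $H(n,l)$ has an edge $uv$ and an isolated vertex $w$. Sort its covers $C$ with $|C|<2l$ into three classes.

- If $w\notin C$, delete $w$. What remains of $C$ is an arbitrary cover of $H(n-1,l)$ of size less than $2l$.
- If $w\in C$ and $v\in C$, delete $v$ and $w$, leaving $u$ isolated. What remains is an arbitrary cover of $H(n-2,l-1)$ of size less than $2l-2$.
- If $w\in C$ and $v\notin C$, then $u\in C$. Delete $u$, $v$ and $w$. What remains is an arbitrary cover of $H(n-3,l-1)$ of size less than $2l-2$.

Each deletion is a bijection from its class onto the covers described. Hence, for $l\ge1$ and $n>2l$,

$$B(n,l)=B(n-1,l)+B(n-2,l-1)+B(n-3,l-1). \tag{2}$$

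*Upper bound.* We show $B(n,l)\le\tau^n$ by induction on $n$. The values in (1) satisfy this because $3<\tau^2$. For all other values, (2) gives

$$B(n,l)\le\tau^{n-1}+\tau^{n-2}+\tau^{n-3}=\tau^n .$$

*Lower bound.* Set $B(n,l)=0$ when $2l>n$, and let $s_n=\sum_{l\ge1}B(n,l)$. With "$\ge$" in place of "$=$", relation (2) now holds for all $n\ge3$ and $l\ge1$. Indeed, for $n=2l$ it reads $3^l-1\ge3^{l-1}-1$, and for $n<2l$ both sides vanish. Summing over $l\ge1$ gives

$$s_n\ge s_{n-1}+s_{n-2}+s_{n-3}.$$

Since $s_2=s_3=2$ and $s_4\ge B(4,2)=8$, induction yields $s_n\ge\tau^{n-2}$ for all $n\ge2$. The sum $s_n$ has at most $n/2$ nonzero terms, so the largest of them satisfies

$$b(n)\ge\frac{2\tau^{n-2}}{n}\ge\frac{\tau^n}{2n}.$$

Taking $n$th roots of the two bounds gives $b(n)^{1/n}\to\tau$. ∎

The proof never has to find the worst matching size $l$. The upper bound holds for all sizes at once, and the lower bound averages over them. This is why the optimization carried out in [2] is not needed.

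## 4 Guarantees for Incremental Insertion

For vertex insertion, the proof in [2] repeatedly modifies the graph until it is a star together with isolated vertices, and compares the solutions before and after each modification. One can instead count in the original graph.

**Theorem 2** *For incremental insertion on independent set or clique, and for vertex insertion on vertex cover, $b(n)=2^{n-1}-n$ and $f(n)=2^{n-1}+n$ for every $n\ge1$.*

**Proof:** Covers are the complements of independent sets, and cliques are the independent sets of the complementary graph. It therefore suffices to treat independent set. The heuristic returns an inclusion-maximal independent set $I$. Put $k=|I|\ge1$ and $m=n-k$.

Let $J$ be an independent set with $|J|>k$, and put $T=J\setminus I$, which is nonempty. By maximality of $I$, some vertex of $I$ has a neighbor in $T$, and this vertex cannot lie in $J$. Thus, once $T$ is fixed, there are at most $2^{k-1}$ choices for $J\cap I$. Moreover $|J\cap I|\le k-1$, which forces $|T|\ge2$. So there are at most $2^m-m-1$ choices for $T$, and the number of sets $J$ is at most

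$$(2^m-m-1)\,2^{k-1}=2^{n-1}-(m+1)2^{k-1}\le 2^{n-1}-(m+1)k\le2^{n-1}-n .$$

For equality, take the star used in [2], with its center scanned first. The heuristic returns the center alone. The better solutions are the sets of at least two leaves, and there are exactly $2^{n-1}-n$ of these. ∎
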